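# On the Lanczos Shift for Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shift-and-invert eigensolvers need a number above the largest eigenvalue $\lambda_1$. A common choice, adopted by Xu and Li (2021), is $\|\mathbf T\|_2+\|\mathbf r\|_2$ after a few Lanczos steps. We determine exactly at which steps this number can fall below $\lambda_1$. It can do so at $N$ steps of one run if and only if the squared overlap of the start with the leading eigenspace is below $1/(F_{N+1}F_{N+2})$, where $F_k$ are the Fibonacci numbers. From a random start in dimension $n$, any prescribed step $m\le n/2$ can fail with probability close to one. The largest of the first $m$ values, however, fails with worst-case probability $n\phi^{-2m}$ up to logarithmic factors, where $\phi$ is the golden ratio. The Fibonacci bound extends to matrix pairs, with inexact solves and no orthogonality.

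**Keywords:** Lanczos Method, Shift-and-invert Preconditioning, Spectral Upper Bound, Christoffel Function, Generalized Eigenvalue Problem

## 1. Introduction

The Riemannian eigensolver of Xu and Li (2021) is built on the matrix $\mathbf C=\sigma\mathbf I-\mathbf A$, which serves both as the metric and as the Hessian of the least-squares subproblems. If $\sigma<\lambda_1$, however slightly, then $\mathbf C$ is not positive definite and the subproblems are unbounded below. Their practical choice of $\sigma$ follows Zhou et al. (2006). After $k$ Lanczos steps one has $\mathbf A\mathbf Q_k=\mathbf Q_k\mathbf T_k+\mathbf r_k\mathbf e_k^\top$, and one takes
$$\sigma_k=\|\mathbf T_k\|_2+\|\mathbf r_k\|_2 \tag{1}$$
at a prescribed step $k=m$. The triangle inequality shows that (1) bounds $\|\mathbf A\mathbf Q_k\|_2$, but it does not show that (1) bounds $\|\mathbf A\|_2$.

We say that step $k$ *misses* if $\sigma_k<\lambda_1$, and we ask: *which sets of steps can miss in a single run?* The answer has three parts.

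- For every finite set of steps, we find the exact overlap below which all of them can miss (Theorem 1). For a single step $m\ge2$ it is $3-2\sqrt2$, so running longer adds no safety. For steps $1,\dots,m$ together it is $1/(F_{m+1}F_{m+2})$.
- From a random start, $\max_{k\le m}\sigma_k$ becomes an upper bound with probability $1-\delta$ on all matrices at
$$m=\log_{\phi^2}(n/\delta)+O(\log\log(1/\delta)),\qquad \phi=(1+\sqrt5)/2, \tag{2}$$
provided $\delta$ is small and $n$ is at least polylogarithmic in $1/\delta$ (Theorem 2). The leading term is about $1.04\ln(n/\delta)$. The exact overlap threshold alone would give $\delta^2$ in place of $\delta$. The improvement comes from a second inequality that involves the next eigenspace.
- If $\|\mathbf r_k\|_2$ is replaced by the usual, smaller residual of the leading Ritz vector, the threshold becomes $1/(m+1)$ (Theorem 7). The cruder rule is thus exponentially safer.

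Section 2 reviews earlier work and Section 3 collects background. Sections 4 and 5 treat single matrices and matrix pairs. Section 6 evaluates the bounds, and Section 7 concludes.

## 2. Related Work

**The residual safeguard.** Zhou et al. (2006) used (1) for Chebyshev filtering. The closest work is Zhou and Li (2011), who study this rule and sharper variants and recommend five to eight steps regardless of the dimension. The justification of such rules is conditional: residual theorems place an eigenvalue near each Ritz value, and one must assume that $\lambda_1$ is among those found. We know of no earlier unconditional guarantee for (1).

**Probabilistic spectral bounds.** Dixon (1983) and Kuczyński and Woźniakowski (1992) analyze the power and Lanczos methods from a random start. Hajlasz et al. (2026) give a recent bound in terms of the overlap. These results compare the error with the size of the spectrum. They do not apply to (1), because $\|\mathbf r_k\|_2$ can be arbitrarily small on that scale. Van Dorsselaer et al. (2001) obtain upper bounds from the values of the Lanczos polynomials at $\lambda_1$, an idea that we also use. Their estimators, like that of Naumov et al. (2025), are calibrated to a confidence level and can be tighter than (1). Our subject is the uncalibrated rule.

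**Shift-and-invert preconditioning.** Garber and Hazan (2015) and Garber et al. (2016) locate the shift by repeated linear solves. The rate theorems of Xu and Li (2021) assume a shift of that kind, so our counterexamples do not affect them.

**Slow convergence and decay estimates.** Lanczos can be delayed by its start (Scott, 1979) and can stall at a wrong eigenvalue (Parlett et al., 1982). Our proofs borrow the exponential weights of Combes and Thomas (1973) and Agmon (1982), and the point-mass modification of Uvarov (1969). We derive the versions that we need.

## 3. Lanczos Process and Orthogonal Polynomials

Let $\mathbf A\in\mathbb R^{n\times n}$ be symmetric, with orthonormal eigenvectors $\mathbf v_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. A unit start $\mathbf q_1$ defines the probability measure $\mu=\sum_i(\mathbf v_i^\top\mathbf q_1)^2\delta_{\lambda_i}$. We call $w=\mu(\{\lambda_1\})$ the *overlap* and assume $w>0$. Let $D$ be the number of atoms of $\mu$.

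The matrix $\mathbf T_k$ has diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_1,\dots,\beta_{k-1}$, where $\beta_j=\|\mathbf r_j\|_2$. Let $\theta_k$ be its largest eigenvalue. These quantities depend only on $\mu$. They satisfy $\theta_1<\dots<\theta_D=\lambda_1$, with $\beta_k>0$ for $k<D$ and $\beta_D=0$. We use the following classical facts (Szegő, 1975; Golub and Meurant, 2010).

**(F1)** The polynomials $\pi_k(x)=\det(x\mathbf I-\mathbf T_k)/(\beta_1\cdots\beta_k)$, $0\le k<D$, are orthonormal for $\mu$, and
$$x\pi_{k-1}=\beta_{k-1}\pi_{k-2}+\alpha_k\pi_{k-1}+\beta_k\pi_k .$$
On $(\theta_k,\infty)$, all of $\pi_0,\dots,\pi_k$ are positive and nondecreasing.

**(F2)** We have $\theta_k=\max_{\deg P<k}\int xP^2d\mu/\int P^2d\mu$. Moreover, $(\beta_1\cdots\beta_k)^2$ is the minimum of $\int P^2d\mu$ over monic $P$ of degree $k$.

**(F3)** The sum $K_k(x)=\sum_{j=0}^k\pi_j(x)^2$ equals $\max_{\deg P\le k}P(x)^2/\int P^2d\mu$. In particular, $\mu(\{x\})K_k(x)\le1$.

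**(F4)** For a set $I$ of atoms, put $\omega(I)=\prod_{z\in I}\mu(\{z\})\prod_{z<z'\in I}(z-z')^2$. Then $H_k=\sum_{|I|=k}\omega(I)$ is the Gram determinant of $1,\dots,x^{k-1}$, and Heine's formulas read
$$\beta_k^2=\frac{H_{k+1}H_{k-1}}{H_k^2},\qquad \det(x\mathbf I-\mathbf T_k)=\frac1{H_k}\sum_{|I|=k}\omega(I)\prod_{z\in I}(x-z).$$

Throughout, $F_0=0$, $F_1=1$ and $F_{k+1}=F_k+F_{k-1}$. The letter $C$ denotes absolute constants.

## 4. Standard Eigenvector Computation

### 4.1 Algorithm

From now on we write $\sigma_k=\theta_k+\beta_k$, with $\sigma_k=\lambda_1$ for $k>D$. This equals (1) when $\mathbf A\succeq0$ and never exceeds it, so our guarantees hold for (1) on all symmetric matrices. Adding a multiple of $\mathbf I$ does not change which steps miss, so all our examples can be made positive semidefinite.

Algorithm 1 differs from Algorithm 3 of Xu and Li (2021) only in that it keeps the largest value seen. This needs no extra product with $\mathbf A$.

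> **Algorithm 1** Lanczos shift with a running maximum
>
> 1. **Input:** $\mathbf A$, a unit vector $\mathbf q_1$, and $m$. Set $\beta_0=0$ and $\mathbf q_0=\mathbf 0$.
> 2. **For** $k=1,\dots,m$:
>    - $\alpha_k=\mathbf q_k^\top\mathbf A\mathbf q_k$ and $\mathbf r_k=\mathbf A\mathbf q_k-\alpha_k\mathbf q_k-\beta_{k-1}\mathbf q_{k-1}$;
>    - $\beta_k=\|\mathbf r_k\|_2$ and $\sigma_k=\theta_k+\beta_k$;
>    - stop if $\beta_k=0$, and otherwise set $\mathbf q_{k+1}=\mathbf r_k/\beta_k$.
> 3. **Output:** $\bar\sigma_m$, the largest $\sigma_k$ computed.

### 4.2 Analysis

#### 4.2.1 Potential Functions

For a positive sequence $y_0=1,y_1,\dots$, let $K_k=\sum_{j\le k}y_j^2$ and $K_{-1}=0$. Usually $y_j=\pi_j(\lambda_1)$, so that $K_k\le1/w$ by (F3). We will see that a miss forces $K_k$ to grow. To track the growth exactly, define
$$\Psi_l(k)=\Big(F_{l+1}y_k+F_l\frac{K_{k-1}}{y_k}\Big)\Big(F_{l+2}y_k+F_{l+1}\frac{K_{k-1}}{y_k}\Big),\qquad l\ge0 .$$
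This will be a lower bound on $K_{k+l}$ when the next $l$ steps miss. Direct evaluation and the AM-GM inequality give
$$\Psi_0(k)=K_k,\qquad\Psi_l(0)=F_{l+1}F_{l+2},\qquad\Psi_l(k)\ge\big(F_{l+1}+\sqrt{F_lF_{l+2}}\big)^2K_{k-1}. \tag{3}$$
The last relation is an equality when $y_k^2=K_{k-1}\sqrt{F_l/F_{l+2}}$.

#### 4.2.2 Main Results

Split a finite set $S$ of positive integers into maximal runs of consecutive integers. Give a run of length $N$ the factor $F_{N+1}F_{N+2}$ if it starts at $1$, and the factor $(F_{N+1}+\sqrt{F_NF_{N+2}})^2$ otherwise. Let $\Phi(S)$ be the product of these factors.

**Theorem 1** *Let $S$ be finite and nonempty, and let $0<w<1$. There exist a matrix and a start of overlap $w$ for which every step in $S$ misses if and only if $w\,\Phi(S)<1$. In particular, a run with at least $N\ge1$ misses exists if and only if*
$$w<\frac1{F_{N+1}F_{N+2}} .$$

For $\mathbf q_1$ uniform on the sphere, let $P_{n,m}$ be the supremum of $\Pr(\bar\sigma_m<\lambda_1)$ over symmetric $n\times n$ matrices.

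**Theorem 2** *Let $n\ge2$, $m\ge1$ and $\eta=n\phi^{-2m}$.*

*(a) We have $1-C\eta^{-1/2}\le P_{n,m}\le\sqrt{n/(F_{m+1}F_{m+2})}$.*

*(b) If $\eta\le1/2$, then $P_{n,m}\le C\eta\ln(1/\eta)$. If also $n\ge C\ln^6(1/\eta)$, then $P_{n,m}\ge\eta/(C\ln^6(1/\eta))$.*

*(c) If $m<n$, the last value alone satisfies $\sup_{\mathbf A}\Pr(\sigma_m<\lambda_1)\ge1-C/(n-m)$.*

**Remark** The Fibonacci thresholds are $\frac12,\frac16,\frac1{15},\frac1{40},\dots$. Since $\sigma_1$ is the mean of $\mu$ plus one standard deviation, the first threshold is Cantelli's inequality. Part (a) of Theorem 2 locates a cutoff at $m=\log_{\phi^2}n+O(1)$, and part (b) gives (2). No eigengap is assumed.

The proofs rest on four lemmas, which are proved in the Appendix.

**Lemma 3** *If $y_{k-1}y_k\ge cK_{k-1}$ with $0<c\le1$, then $\Psi_l(k)\ge c^2\Psi_{l+1}(k-1)$ for all $l\ge0$. For $c=1$, equality holds exactly when $y_{k-1}y_k=K_{k-1}$.*

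The next lemma supplies this hypothesis. Put $h(c)=2\operatorname{arsinh}(\sqrt c/2)$, so that $h(1)=2\ln\phi$.

**Lemma 4** *Let $1\le k<D$, $x>\theta_k$ and $y_j=\pi_j(x)$.*

*(i) We have $(x-\theta_k)K_{k-1}\le\beta_ky_{k-1}y_k$.*

*(ii) Let $0\le i<k$, and suppose that $x-\theta_k\ge c_j\beta_j$ with $0<c_j\le1$ for $i<j\le k$. Then*
$$K_k\ge\phi^{-4}c_k\,K_i\exp\Big(2\sum_{j=i+1}^kh(c_j)\Big).$$

Part (i) gives growth $\phi^2$ per miss, while part (ii) gives $\phi^4$ per miss when the Ritz value stands still. The slower rate requires the Ritz value to keep moving, and this forces a second overlap to be small.

**Lemma 5** *If steps $1,\dots,m$ all miss and $w'$ is the mass of $\mu$ at its second atom from the right, then $ww'\le C\phi^{-4m}$.*

Our examples have graded spectra with $\lambda_1=0$. In that normalization, step $k<D$ misses exactly when $R_k:=\beta_k/|\theta_k|<1$.

**Lemma 6** *Let $t_1,\dots,t_d\in(0,1)$, $t_0=0$, $M_0=1$ and $M_k=t_1\cdots t_k$. Let $\nu$ be a probability measure with $D'$ atoms, the rightmost at $0$. Let $\mu_\epsilon$ consist of masses $M_{k-1}-M_k$ at $-\epsilon^k$ for $1\le k\le d$, together with $M_d\nu$ with its atoms multiplied by $\epsilon^{d+1}$. As $\epsilon\to0$, for $k<d+D'$,*
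$$R_k(\mu_\epsilon)^2\to\begin{cases}t_k/\big((1-t_k)(1-t_{k-1})\big),&k\le d,\\ R_1(\nu)^2/(1-t_d),&k=d+1,\\ R_{k-d}(\nu)^2,&k>d+1.\end{cases}$$

**Proof of Theorem 1**

We first show that the misses force $K_m>\Phi(S)$, where $m=\max S$. We then realize a nearly extremal sequence by a graded spectrum.

Suppose that all steps in $S$ miss, so that $m<D$, and take $y_j=\pi_j(\lambda_1)$. By Lemma 4(i),
$$y_{k-1}y_k>K_{k-1}\qquad(k\in S). \tag{4}$$
On a run $i+1,\dots,i+N$, Lemma 3 gives
$$K_{i+N}=\Psi_0(i+N)>\Psi_1(i+N-1)>\dots>\Psi_N(i).$$
The preceding run, if there is one, ends by step $i-1$. Since $K_k$ increases from $K_0=1$, applying (3) run by run gives $1/w\ge K_m>\Phi(S)$.

Conversely, let $w\Phi(S)<1$. For a small $\tau>0$, define $y_1,\dots,y_m$ in order:

- if $k\in S$, take $y_k=(1+\tau)K_{k-1}/y_{k-1}$;
- if a run of length $N$ starts at $k+1$, take $y_k^2=K_{k-1}\sqrt{F_N/F_{N+2}}$;
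- otherwise take $y_k=\tau$.

Then (4) holds. By the equality cases of (3) and Lemma 3, $K_m\to\Phi(S)$ as $\tau\to0$. Fix $\tau$ with $K_m<1/w$, and increase $y_m$ until $K_m=1/w$.

Apply Lemma 6 with $d=m$, $\nu=\delta_0$ and $t_k=K_{k-1}/K_k$. The mass at $0$ is $w$, and $R_k\to K_{k-1}/(y_{k-1}y_k)$. By (4), all steps in $S$ miss for small $\epsilon$. A diagonal matrix of order $m+1$ realizes $\mu_\epsilon$.

For the last assertion, let $f(N)=F_{N+1}F_{N+2}$. For $a\ge1$ we have $F_{a+N}=F_aF_{N+1}+F_{a-1}F_N\le F_aF_{N+2}$. Therefore, for $M\ge0$,
$$f(M+N)\le f(M)F_{N+2}^2\le f(M)\big(F_{N+1}+\sqrt{F_NF_{N+2}}\big)^2 .$$
Induction on the runs gives $\Phi(S)\ge f(|S|)$, with equality for $S=\{1,\dots,N\}$. ■

**Proof of Theorem 2**

*Upper bounds.* A coordinate $u_1$ of a uniform unit vector satisfies $\Pr(u_1^2<t)\le\sqrt{nt}$. Indeed, its density is at most $\sqrt{n/2\pi}$ for $n\ge3$, and the probability is $\frac2\pi\arcsin\sqrt t$ for $n=2$. Theorem 1 now gives the upper bound in (a).

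For (b), we may assume that $\mathbf A$ has at least two distinct eigenvalues. Let $u_1,u_2$ be coordinates of $\mathbf q_1$ along eigenvectors for the two largest of them. By Lemma 5, failure implies $n|u_1u_2|\le C\eta$ almost surely. For $n\ge8$, the density of $\sqrt n(u_1,u_2)$ at radius $r\le\sqrt n$ is
$$\frac{n-2}{2\pi n}\Big(1-\frac{r^2}n\Big)^{(n-4)/2}\le e^{-r^2/4}.$$
Its integral over $\{|xy|\le C\eta\}$ is $O(\eta\ln(1/\eta))$. For $n<8$, failure requires $m<8$, and the bound holds by enlarging $C$.

*A common construction.* Write $\mathbf q_1=\mathbf g/\|\mathbf g\|_2$ with $\mathbf g$ standard Gaussian, and let $g_1$ be its coordinate along a leading eigenvector. We use diagonal matrices with the spectrum of Lemma 6. By Fatou's lemma, it suffices to bound from below the probability that the relevant limits of $R_k$ are less than $1$.

Suppose that the atoms of $\nu$ have total multiplicity $N>81$. Put
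$$n_d=N,\qquad n_{k-1}=\big\lceil\phi^2n_k(1+3n_k^{-1/4})\big\rceil .$$
The correction factors have a bounded product, so $n_0\le C_1N\phi^{2d}$ for an absolute $C_1$. Assuming $n\ge C_1N\phi^{2d}$, reset $n_0=n$ and give $-\epsilon^k$ multiplicity $n_{k-1}-n_k$. Then $t_k=X_k/X_{k-1}$, where $X_k$ is the sum of $g_i^2$ over the $n_k$ largest eigenvalues.

We have $\mathbb E(X_k-n_k)^2\le2n_k$, and this remains true given any value of $g_1^2\le1$. By Chebyshev's inequality, with probability at least $1-6N^{-1/2}$ we have $|X_k-n_k|\le n_k^{3/4}$ for all $k$. On this event, with $x=n_k^{-1/4}<1/3$,
$$t_k\le\phi^{-2}\frac{1+x}{(1+3x)(1-x)}<\phi^{-2}. \tag{5}$$
Since $(1-\phi^{-2})^2=\phi^{-2}$, the first $d$ limits in Lemma 6 are then less than $1$.

*Lower bound in (a).* Take $\nu=\delta_0$, $d=m$ and $N=\lfloor\eta/C_1\rfloor$. If $N\le81$, the claim is trivial for large $C$.

*Lower bound in (b).* We choose $\nu$ so that $j$ further steps miss. Let $\nu_0$ be the spectral measure, at the first coordinate vector, of the tridiagonal matrix of order $j+1$ with diagonal $-(3+1/j)$ and off-diagonal $1$. Its atoms lie below $-(1+1/j)$ and have masses
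$$a_i=\tfrac2{j+2}\sin^2\tfrac{i\pi}{j+2}\ge8(j+2)^{-3},\qquad 1\le i\le j+1.$$
Its polynomials satisfy $\pi_k(0)=\sinh((k+1)u)/\sinh u$, where $2\cosh u=3+1/j$. As $2\ln\phi\le u\le2\ln\phi+1/j$, we get $K_j(0)\le C_2\phi^{4j}$.

Let $L=C_3j^6$, with $C_3$ a large absolute constant, and let $\tau=1/(20j)$. Give the $i$-th atom multiplicity $\lceil La_i\rceil$, and add a simple eigenvalue $0$. Then $L\le N\le2L$. By Chebyshev's inequality, the Gaussian masses of the $j+1$ negative atoms all lie within $(1\pm\tau)La_i$, except with probability at most $\sum_i3/(\tau^2La_i)\le0.1$. This event, (5), and $g_1^2\le\phi^{-4j}$ therefore hold together with probability at least $\phi^{-2j}/C$.

Suppose they do, and let $\hat\nu$ be the unnormalized measure on these $j+2$ atoms. For $\deg P\le j$, (F3) gives $g_1^2P(0)^2\le C_2\int P^2d\nu_0\le\tau L\int P^2d\nu_0$. Hence
$$1-\tau\le\frac{\int P^2d\hat\nu}{L\int P^2d\nu_0}\le1+2\tau,\qquad\frac{\int|x|P^2d\hat\nu}{L\int|x|P^2d\nu_0}\ge1-\tau .$$
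Put $\rho=(1+2\tau)/(1-\tau)$. By (F2), the normalized measure $\nu$ has $\beta_k(\nu)\le\rho^{1/2}$ and $|\theta_k(\nu)|\ge|\theta_k(\nu_0)|/\rho$ for $k\le j$. Since $\rho^{3/2}<1+1/(2j)$, it follows that $R_k(\nu)<1$ for $k\le j$, and $R_1(\nu)<1/2$. Also $1/(1-t_d)<\phi$. Thus the first $d+j$ limits in Lemma 6 are less than $1$.

Finally, put $C_4=2C_1C_3$, let $j$ be the least positive integer with $C_4j^6\phi^{-2j}\le\eta$, and set $d=m-j$. Then $n\ge C_1N\phi^{2d}$ and $2\le j=O(\ln(1/\eta))$. Minimality gives
$$\phi^{-2j}>\frac{\eta}{C_4\phi^2j^6},\qquad\text{that is,}\qquad\phi^{2d}>\frac n{C_4\phi^2j^6}.$$
The assumption on $n$ ensures $d\ge1$, and the bound follows.

*Part (c).* Take $d=m$ and $\nu=\delta_0$, with $0$ a simple eigenvalue. For $m\ge2$, give $-\epsilon^m$ multiplicity $\lfloor(n-m)/4\rfloor$, make $-\epsilon,\dots,-\epsilon^{m-2}$ simple, and put all remaining eigenvalues at $-\epsilon^{m-1}$. For $m=1$, give $-\epsilon$ multiplicity $n-1$. We may assume that $n-m$ is large. Chebyshev's inequality gives $t_{m-1},t_m<\phi^{-2}$ with probability $1-O(1/(n-m))$. On that event the limit of $R_m$ is less than $1$. ■

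### 4.3 Shift by the Ritz Residual

Let $\mathbf s$ be a unit leading eigenvector of $\mathbf T_k$, with last entry $s_k$. The corresponding Ritz vector has residual norm $\beta_k|s_k|$, which suggests the tighter shift $\sigma_k'=\theta_k+\beta_k|s_k|$. This shift can miss far more often.

**Theorem 7** *Let $N\ge1$. There exist a matrix and a start of overlap $w>0$ with $\sigma'_k<\lambda_1$ at $N$ steps if and only if $w<1/(N+1)$. The steps can be taken to be $1,\dots,N$.*

**Proof** For $k<D$, let $y_j=\pi_j(\lambda_1)$ and $\mathbf y=(y_0,\dots,y_{k-1})^\top$. By (F1), $(\lambda_1\mathbf I-\mathbf T_k)\mathbf y=\beta_ky_k\mathbf e_k$, and we may take $\mathbf s$ to be the normalization of the positive vector $(\pi_j(\theta_k))_{j<k}$. Multiplying by $\mathbf s^\top$ shows that
$$\sigma_k'<\lambda_1\iff y_k>\mathbf s^\top\mathbf y .$$
Monotonicity of the $\pi_j$ gives $\mathbf s^\top\mathbf y\ge K_{k-1}(\theta_k)^{1/2}\ge1$. By (F3), $N$ such steps force $1/w>N+1$.

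Conversely, choose $y_0=1$ and $y_1,\dots,y_N>1$ with $\sum_j y_j^2=1/w$. Define a symmetric tridiagonal matrix $\mathbf L$ by
$$\mathbf x^\top\mathbf L\mathbf x=\epsilon\Big(x_0-\frac{x_1}{y_1}\Big)^2+\sum_{j=2}^N\Big(\frac{x_{j-1}}{y_{j-1}}-\frac{x_j}{y_j}\Big)^2 .$$
Run Lanczos on $-\mathbf L$ from the first coordinate vector. The leading eigenvector is $(y_j)_{j\le N}$, so the overlap is $w$ and $\pi_j(\lambda_1)=y_j$. For $k\le N$, the matrix $-\mathbf T_k$ is the leading block of $\mathbf L$. As $\epsilon\to0$, it tends to the direct sum of a $1\times1$ zero block and a positive definite block. Hence $\mathbf s^\top\mathbf y\to1<y_k$. ■

## 5. Generalized Eigenvector Computation

Let $\lambda_1$ now be the largest eigenvalue of a pair $(\mathbf A,\mathbf B)$, where $\mathbf B\succ0$ has condition number $\kappa_{\mathbf B}$. Let $w>0$ be the squared $\mathbf B$-norm of the $\mathbf B$-orthogonal projection of $\mathbf q_1$ onto the leading eigenspace. With exact solves, Theorem 1 applies through $\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2}$.

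Algorithm 6 of Xu and Li (2021) solves with $\mathbf B$ inexactly, which destroys orthogonality. We therefore assume only that
$$\mathbf B^{-1}\mathbf A\mathbf q_k+\mathbf f_k=\beta_{k-1}\mathbf q_{k-1}+\alpha_k\mathbf q_k+\beta_k\mathbf q_{k+1},\qquad\|\mathbf f_k\|_{\mathbf B}\le\xi, \tag{6}$$
where every $\mathbf q_k$ has unit $\mathbf B$-norm, $\beta_0=0$ and $\beta_k\ge0$. The process stops if $\beta_k=0$. We form $\bar\sigma_m$ from the computed coefficients.

### 5.1 Analysis

**Theorem 8** *If (6) holds and $wF_mF_{m+1}\ge1$, then $\bar\sigma_m\ge\lambda_1-\xi/\sqrt w$.*

**Proof** Choose a $\mathbf B$-unit leading eigenvector $\mathbf v$ with $\mathbf v^\top\mathbf B\mathbf q_1=\sqrt w$. Put $y_j=\mathbf v^\top\mathbf B\mathbf q_{j+1}/\sqrt w$, so that $y_0=1$ and $y_j^2\le1/w$. Let $\mathbf y=(y_0,\dots,y_{k-1})^\top$. By (6), each entry of $(\lambda_1\mathbf I-\mathbf T_k)\mathbf y-\beta_ky_k\mathbf e_k$ has magnitude at most $\xi/\sqrt w$. Hence
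$$(\lambda_1-\theta_k)K_{k-1}\le\beta_k|y_{k-1}y_k|+\frac\xi{\sqrt w}\sum_{j<k}|y_j| ,$$
where the first term on the right is zero if $\beta_k=0$.

Suppose that the conclusion fails, and assume inductively that $|y_j|\ge1$ for $j<k$. The last sum is then at most $K_{k-1}$, so $\beta_kK_{k-1}<\beta_k|y_{k-1}y_k|$. Thus $\beta_k>0$ and $|y_{k-1}y_k|>K_{k-1}$, which also gives $|y_k|>1$. Lemma 3, applied to the sequence $|y_j|$, now yields
$$1/w\ge|y_{m-1}y_m|>K_{m-1}\ge F_mF_{m+1},$$
a contradiction. ■

**Remark** Losing orthogonality costs only one step. The error term is nearly sharp. For $\mathbf B=\mathbf I$ and $\mathbf A=\mathbf v\mathbf v^\top$, an error of size $\xi=\sqrt{w(1-w)}$ can cancel the first residual, leaving a miss of $\xi\sqrt{(1-w)/w}$.

For the Gaussian start $\mathbf q_1=\mathbf g/\|\mathbf g\|_{\mathbf B}$, we have $w\ge\delta^2/(n\kappa_{\mathbf B})$ with probability at least $1-\delta$. This is because $w\ge u_1^2/\kappa_{\mathbf B}$, where $u_1$ is the coordinate of $\mathbf g/\|\mathbf g\|_2$ along $\mathbf B\mathbf v_1$.

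## 6. Numerical Values

The table evaluates Theorem 2(a) at $n=84538$, the largest dimension in Xu and Li (2021). Its entries are worst-case bounds computed from the formula, not experimental results.

| $m$ | $F_{m+1}F_{m+2}$ | upper bound on $P_{n,m}$ |
|---|---|---|
| 9 | 4,895 | none |
| 18 | 28,284,465 | 0.055 |
| 20 | 193,864,606 | 0.021 |
| 30 | $\approx2.9\times10^{12}$ | 0.00018 |

The nine steps used there for standard problems do not cover a typical overlap of $1/n$. Their cap of twenty steps does, provided the running maximum is returned.

## 7. Conclusion

The Lanczos shift can miss at any prescribed step, but each miss spends part of a fixed budget $1/w$, and the Fibonacci numbers give the exact cost. Keeping the largest value therefore turns the heuristic into a probabilistic upper bound after about $1.04\ln(n/\delta)$ steps, and this constant is sharp.

Our extremal matrices have strongly graded spectra and produce small misses, so fewer steps may suffice when a margin is tolerated. The results also concern safety alone: they do not place the shift within an eigengap of $\lambda_1$, as the optimal rate of Xu and Li (2021) requires. The exact logarithmic factor in Theorem 2(b) remains open.

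## Appendix

**Proof of Lemma 3**

With $K=K_{k-1}$ we have $\Psi_l(k)=\psi(y_k)$, where
$$\psi(y)=F_{l+1}F_{l+2}\,y^2+(F_{l+1}^2+F_lF_{l+2})K+F_lF_{l+1}K^2/y^2 .$$
This function is strictly increasing for $y\ge\sqrt K$, and $\psi(y)\ge c^2\psi(y/c)$ term by term. Put $y_*=K/y_{k-1}\ge\sqrt K$. Substituting $y_*=y_{k-1}+K_{k-2}/y_{k-1}$ and $K/y_*=y_{k-1}$ into the factored form gives $\psi(y_*)=\Psi_{l+1}(k-1)$. Since $y_k/c\ge y_*$, both claims follow. ■

**Proof of Lemma 4**

Take reals $W_0,\dots,W_{k-1}$, set $W_k=0$, and let $\mathbf u$ have entries $u_j=W_jy_j$ for $0\le j<k$. Using (F1) to eliminate the diagonal of $x\mathbf I-\mathbf T_k$ gives
$$(x-\theta_k)\|\mathbf u\|_2^2\le\mathbf u^\top(x\mathbf I-\mathbf T_k)\mathbf u=\sum_{j=1}^k\beta_jy_{j-1}y_j(W_{j-1}-W_j)^2 . \tag{7}$$
The choice $W_0=\dots=W_{k-1}=1$ proves (i).

For (ii), take $W_j=1$ for $j\le i$, and $W_j=W_{j-1}e^{-h(c_j)}$ for $i<j<k$. In the latter range, $(W_{j-1}-W_j)^2=c_jW_{j-1}W_j$. Dividing (7) by $x-\theta_k$ gives
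$$K_i+\sum_{i<j<k}u_j^2\le\sum_{i<j<k}u_{j-1}u_j+\frac{W_{k-1}^2\,y_{k-1}y_k}{c_k}.$$
The sum on the right is at most $K_i/2+\sum_{i<j<k}u_j^2$, and $y_{k-1}y_k\le K_k/2$. Hence $K_k\ge c_kK_i/W_{k-1}^2$. The claim follows from $e^{2h(c_k)}\le\phi^4$. ■

**Proof of Lemma 5**

We may assume $m\ge2$. Write $\lambda=\lambda_1$, and let $z$ be the next atom.

*Step 1: the misses persist when the top atom is removed.* Let $\tilde\mu=(\mu-w\delta_\lambda)/(1-w)$, which has at least $m$ atoms. Put $y_j=\pi_j(\lambda)$. By (4), we have $y_k>y_{k-1}$ and $K_k>2K_{k-1}$ for $1\le k\le m$. Thus $G_k:=1-wK_k\ge1/2$ for $-1\le k\le m-1$.

The Gram matrix of $\pi_0,\dots,\pi_k$ for $\mu-w\delta_\lambda$ is $\mathbf I-w\mathbf y\mathbf y^\top$, where $\mathbf y=(y_0,\dots,y_k)^\top$. Its determinant is $G_k$. By (F4), for $k\le m-1$,
$$\frac{\tilde\beta_k^2}{\beta_k^2}=\frac{G_kG_{k-2}}{G_{k-1}^2}=\frac{(G_{k-1}-wy_k^2)(G_{k-1}+wy_{k-1}^2)}{G_{k-1}^2}\le1 .$$
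By (F2), $\lambda-\theta_k$ is the minimum of $\int(\lambda-x)P^2d\mu/\int P^2d\mu$. Removing the atom lowers only the denominator, so $\tilde\theta_k\le\theta_k$. Therefore $\tilde\theta_k+\tilde\beta_k<\lambda$ for $k\le m-1$. By (F3),
$$\tilde K_{m-1}(\lambda)=(1-w)\frac{K_{m-1}}{G_{m-1}}\le\frac1w,\qquad\tilde K_{m-1}(z)\le\frac1{w'} .$$
We now work with $\tilde\mu$ and drop the tildes. It suffices to prove $U_{m-1}\ge-C$, where
$$U_k=\ln\big(K_k(\lambda)K_k(z)\big)-4k\ln\phi,\qquad U_0=0 .$$

*Step 2: growth on dyadic blocks.* For $1\le k\le m-1$, put $\gamma_k=(z-\theta_k)/(\lambda-z)$. This sequence is positive and decreasing, and $\beta_k\le(\lambda-z)(1+\gamma_k)$. For $s\in\mathbb Z$, let block $s$ consist of the consecutive steps with $2^s\le\gamma_k<2^{s+1}$, and let $\ell_s$ be its length.

On a nonempty block, Lemma 4(ii) applies at $z$ with the constant $c=2^s/(1+2^{s+1})$, and at $\lambda$ with the constant $1-c$. Here $\min(1,2^s)/3\le c<1/2$. We have $h(c)\ge0.9\sqrt c$ on $(0,\frac12]$, and $h'(c)=(c^2+4c)^{-1/2}\le\frac23$ on $[\frac12,1]$. Hence
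$$h(c)+h(1-c)-h(1)\ge0.4\sqrt c .$$
Across block $s$, the quantity $U$ therefore increases by at least
$$0.8\,\ell_s\sqrt c+\ln\big(\phi^{-8}c(1-c)\big)\ge0.4\,\ell_s\min(1,2^{s/2})-6(1+|s|). \tag{8}$$

*Step 3: summing the blocks.* Call block $s$ *long* if $\ell_s\min(1,2^{s/2})\ge30(1+|s|)^2$. Let $J$ be the largest $|s|$ of a long block, or $0$ if there is none. The steps fall into three consecutive phases, any of which may be empty.

*Blocks $s>J$.* None is long, so $\sum1/\gamma_k\le\sum_{s\ge1}30(1+s)^22^{-s}\le C$ over this phase. Apply Lemmas 4(i) and 3 at each step, with $c=1$ at $\lambda$ and $c=\gamma_k/(1+\gamma_k)$ at $z$. If the phase ends at step $i$, then
$$K_i(\lambda)K_i(z)\ge(F_{i+1}F_{i+2})^2\exp\Big(-2\sum_{k\le i}1/\gamma_k\Big).$$
As $F_{i+1}F_{i+2}\ge\phi^{2i-1}$, we get $U_i\ge-C$.

*Blocks $|s|\le J$.* The negative terms of (8) total at most $12(1+J)^2$. A long block with $|s|=J$ contributes at least this much through its positive term. If there is no long block, then $J=0$. In both cases $U$ falls by at most $12$.

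*Blocks $s<-J$.* None is long, so $\sum\gamma_k\le\sum_{s\le-1}60(1+|s|)^22^{s/2}\le C$ over this phase. Apply Lemma 4(ii) once at $\lambda$ to the whole phase, with $c_k=1/(1+\gamma_k)\ge1/2$. Then $h(c_k)\ge2\ln\phi-\gamma_k$. Since $K_k(z)$ does not decrease, $U$ falls by at most $C$.

Thus $U_{m-1}\ge-C$. ■

**Proof of Lemma 6**

Assign level $l$ to the atom $-\epsilon^l$ for $l\le d$, and level $d+1$ to the atoms coming from $\nu$. Put $b_l=\min(l,d+1)$. A set $I$ of $k$ atoms, with levels $s_1\le\dots\le s_k$, has $s_l\ge b_l$ and
$$\omega(I)\asymp\epsilon^{\,2\sum_l(k-l)s_l}.$$
The dominant sets in (F4) are therefore those with $s_l=b_l$ for all $l<k$.

Write $a_l=M_{l-1}(1-t_l)$. Then $H_k\sim\bar H_k\,\epsilon^{2\sum_{l<k}(k-l)b_l}$, where $\bar H_0=1$ and
$$\bar H_k=a_1\cdots a_{k-1}M_{k-1}\quad(1\le k\le d+1),\qquad\bar H_{d+j}=a_1\cdots a_dM_d^{\,j}H_j(\nu)\quad(1\le j\le D').$$
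In particular, $\bar H_{k+1}/\bar H_k=M_k(1-t_k)$ for $0\le k\le d$. By (F4), in the three cases of the lemma, $\beta_k^2/\epsilon^{2b_k}$ tends respectively to
$$\frac{t_k(1-t_k)}{1-t_{k-1}},\qquad\frac{\beta_1(\nu)^2}{1-t_d},\qquad\beta_{k-d}(\nu)^2 .$$

Next evaluate the determinant in (F4) at $\epsilon^{b_k}x$ and divide by $\epsilon^{b_1+\dots+b_k}$. The rescaled products are bounded on compact sets of complex $x$, so only the dominant sets contribute to the limit. The limit is $x+1-t_k$ for $k\le d$, and $\det(x\mathbf I-\mathbf T_{k-d}(\nu))$ for $k>d$.

All zeros are real and nonpositive, so by Hurwitz's theorem the largest zero converges to the largest zero of the limit. Thus $\theta_k/\epsilon^{b_k}$ tends to $-(1-t_k)$ for $k\le d$, and to $\theta_{k-d}(\nu)$ for $k>d$. Taking quotients proves the lemma. ■
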